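# The Capacity Region for a Class of Gaussian Interference Channels with Mixed Interference and $ab<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian interference channel with cross gains $0<a<1\le b$ in the range $b^2<(1+P_1)/(1+a^2P_1)$, which forces $ab<1$. Under an explicit lower bound on the power $P_2$, the entire capacity region is determined. It is attained by Han-Kobayashi coding with Gaussian input and no time sharing, and it is strictly smaller than the intersection of the capacity regions of the two one-sided channels. For fixed gains and $P_1\to\infty$, the bound only requires $P_2$ to exceed a constant multiple of $\sqrt{P_1}$, and this constant is the best possible for the region obtained. For all powers, Costa's noiseberg region is shown to be achievable exactly when $b^2\ge(1+P_1)/(1+a^2P_1)$.

## I. Introduction

The two-user Gaussian interference channel (GIC) in standard form is
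$$
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
$$
with unit-variance Gaussian noises and input powers $P_1,P_2>0$. Its capacity region $\mathcal C$ is known under strong interference [1], [2], and the Han-Kobayashi (HK) scheme [2] comes within half a bit of it in general [3]. We write $\mathcal R_{HK}\subseteq\mathcal C$ for the HK region with Gaussian input, time sharing and power control. Wydaeghe [4] recently found a channel with two weak links on which this inclusion is strict.

For the weak one-sided channel (ZGIC), where $b=0$, the region $\mathcal R_{HK}$ equals Costa's two-band *noiseberg* region $\mathcal R_N$ [5]–[7]. Zhao, Zhu and Chen [6] proved that $\mathcal R_N$ remains achievable, and equal to $\mathcal R_{HK}$, for a GIC with mixed interference (MGIC) and $ab>1$; see also [8, Theorem 12]. These results compare inner bounds. On the converse side, the sum capacity [8] and the corner points [9] of the MGIC are known. The preprint [10] announces the capacity region of the ZGIC and of some MGICs for all powers. Its region omits power control, which can strictly increase the rates [5], and we do not rely on it.

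Throughout, $0<a<1\le b$. The MGICs fall into two classes according to whether
$$
b^2<\frac{1+P_1}{1+a^2P_1},\tag{1}
$$
a dividing line that already appears in [8], [10]. Our main result is the capacity region under (1), when $P_2$ satisfies the bound (11) below. It covers every fixed pair of gains with $ab<1$ once the powers are large enough in any fixed ratio. In this class both receivers limit the rate of user 2, so the converse cannot be obtained by removing a link. We also replace the hypothesis $ab>1$ of [6] by a necessary and sufficient one.

Section II proves an entropy bound for each receiver. Section III derives the capacity region and its consequences, and Section IV concludes. An auxiliary inequality is proved in the Appendix.

## II. Entropy Bounds for the Two Receivers

Logarithms are natural and $C(z)=\frac12\log(1+z)$. Let $\gamma\approx3.922$ be the positive root of $C(z)=z/(1+z)$, and let $\gamma'=(1+\gamma)^2/\gamma\approx6.177$. For $z>0$, we have $C(z)\ge z/(1+z)$ exactly when $z\ge\gamma$.

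For a random vector $W\in\mathbb R^n$ with density $p_W$, write $\xi_W=-\nabla\log p_W(W)$ and $J(W)=E|\xi_W|^2$. Let $A,X,Z\in\mathbb R^n$ be independent, where $A$ and $X$ take finitely many values and $Z$ is standard Gaussian. For $s>0$, put
$$
W_s=A+\sqrt s\,Z,\qquad j(s)=J(W_s)/n .
$$
We use the following classical facts [11], [12].

- The derivative of $h(W_s)/n$ is $j(s)/2$.
- The function $1/j(s)-s$ is nondecreasing and takes values in $[0,E|A|^2/n]$.
- If $V=W_s+X$, then $\xi_V=E[\xi_{W_s}\mid V]$.

**Lemma 1.** *If $E|X|^2\le nP$ and $P\ge\gamma r>0$, then*
$$
\frac{h(W_s+X)-h(W_s)}n\le C\Big(\frac Pr\Big)+\frac{P}{2(P+r)}\big(r\,j(s)-1\big).
$$

The proof is in the Appendix. For white Gaussian $X$, the inequality follows from Costa's concavity of entropy power [13]. For general $X$, it concerns the extremal problem in [14, Eq. (4)], where Liu shows that Gaussians are not optimal when $P/r$ is small.

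The next theorem bounds the information carried by $X$ at either end of an interval of noise levels. Part (a) follows at once from the lemma and serves receiver 2. Part (b) serves receiver 1 and is the step needed under (1). It does not follow in the same way, because the hypothesis does not imply $j(s_0)\le 1/r_0$.

**Theorem 1.** *Let $0<s_0<s_1$, $q\ge0$, $r_i=q+s_i$ and $E|X|^2\le nP$. Suppose that*
$$
h(W_{s_1})-h(W_{s_0})\le\frac n2\log\frac{r_1}{r_0}.\tag{2}
$$

*(a) If $P\ge\gamma r_1$, then $I(X;W_{s_1}+X)\le nC(P/r_1)$.*

*(b) If $P\ge\gamma r_0$ and $(P+r_0)^2\ge\gamma'Pr_1$, then $I(X;W_{s_0}+X)\le nC(P/r_0)$.*

*Proof.* (a) If $j(s_1)>1/r_1$, then $j(s)>1/(q+s)$ for all $s\le s_1$, which contradicts (2). So $r_1j(s_1)\le1$, and Lemma 1 applies with $r=r_1$.

(b) We raise the noise level while shrinking $X$. Put $T=(P+r_0)^2/P$. For $r\in[r_0,r_1]$, let $x=x(r)$ be the larger root of $x(1-x)=r/T$. The hypotheses give $x(r_0)=P/(P+r_0)$ and $x\ge\gamma/(1+\gamma)$. Moreover $x'=-1/(T(2x-1))<0$. Set
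$$
\theta=\frac{x}{x(r_0)},\qquad W=W_{r-q},\qquad V=W+\theta X .
$$
Then $E|\theta X|^2\le nx^2T$, $\;x^2T+r=xT$, and $x^2T/r=x/(1-x)\ge\gamma$. Define
$$
u(r)=\frac{h(W)}n-\frac12\log r,\qquad f(r)=\frac{h(V)}n-\frac12\log(xT),\qquad D=f-u .
$$
With $j=j(r-q)$, we have $u'=\frac12(j-1/r)$. Hypothesis (2) says that $u(r_1)\le u(r_0)$, and the claim is that $D(r_0)\le0$. Lemma 1, applied to $\theta X$, gives
$$
D\le xr\,u'.\tag{3}
$$

Next let $K=J(V)/n$ and $B=E[\theta X\cdot\xi_V]/n$. Since $V$ is a finite Gaussian mixture, we may differentiate under the integral to get $f'=K/2+(x'/x)(B-\frac12)$. Equivalently,
$$
2(2x-1)f'=(2x-1)K-\frac{2B-1}{xT}.
$$
Using $E[\xi_V\cdot\xi_W]=nK$ and $E[\xi_W\cdot X]=0$, we also have
$$
0\le\frac1nE\Big|\xi_V-(1-x)\xi_W-\frac{\theta X}{xT}\Big|^2\le(2x-1)K-\frac{2B}{xT}+(1-x)^2j+\frac1T .
$$
Since $(1-x)/(xT)=(1-x)^2/r$, these two displays give $(2x-1)f'\ge-(1-x)^2u'$. Therefore
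$$
D'\ge-k\,u',\qquad k(r)=\frac{x^2}{2x-1}.\tag{4}
$$

To combine (3) and (4), let $\omega$ solve $-\omega'=(1-k\omega)/(xr)$ with $\omega(r_1)=0$. Explicitly,
$$
\omega(r)=\int_r^{r_1}\frac1{t\,x(t)}\exp\Big(-\int_r^t\frac{k(z)}{z\,x(z)}\,dz\Big)dt ,
$$
so $\omega>0$ on $[r_0,r_1)$. The function $k$ increases with $r$. Replacing $k(r)$ by $k(t)$ inside the integral for $k(r)\omega(r)$ shows that $k\omega<1$, and hence $\omega'<0$. Now (3) and (4) yield
$$
-(\omega D)'=-\omega'D-\omega D'\le(1-k\omega)u'+k\omega u'=u'.
$$
Integrating gives $\omega(r_0)D(r_0)\le u(r_1)-u(r_0)\le0$. ∎

## III. Capacity Region for a Class of MGIC

Let $q\in[0,P_1]$ be the private power of user 1, and define
$$
\begin{aligned}
S_M&=C(P_1+b^2P_2),\\
S(q)&=C(a^2P_1+P_2)+C(q)-C(a^2q),\\
\rho(q)&=\min\Big\{C\Big(\frac{P_2}{1+a^2q}\Big),\;C\Big(\frac{b^2P_2}{1+q}\Big)\Big\}.
\end{aligned}
$$
The function $S$ is strictly increasing and $S(0)\le S_M$. Let $\bar q$ be the largest $q\in[0,P_1]$ with $S(q)\le S_M$. Let $\mathcal R^*$ be the set of nonnegative pairs satisfying
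$$
R_1\le C(P_1),\qquad R_2\le\rho(q),\qquad R_1+R_2\le S(q)\tag{5}
$$
for some $q\in[0,\bar q]$. There are two cases.

**Condition (1) fails.** Then $\bar q=P_1$, and the first term of $\rho$ always attains the minimum.

**Condition (1) holds.** Then $ab<1$ and $S(\bar q)=S_M$. The first term of $\rho$ attains the minimum for $q\le q^*$, and the second is strictly smaller for $q>q^*$. Here
$$
q^*=\frac{b^2-1}{1-a^2b^2},\qquad \bar q=\frac{(1-a^2)P_1+(b^2-1)P_2}{1-a^2+(1-a^2b^2)P_2}.\tag{6}
$$
Condition (1) says that $q^*<P_1$. Since $\bar q$ is a weighted average of these two numbers, $q^*<\bar q<P_1$.

**Lemma 2.** *For all powers, $\mathcal R^*\subseteq\mathcal R_{HK}$, and no time sharing is needed.*

*Proof.* Let user 2 send only a common message, and put $L(q)=C(q)+C(a^2P_1)-C(a^2q)$. With Gaussian input, the seven inequalities describing the HK region [15] become
$$
R_1\le C(P_1),\quad R_2\le C\Big(\frac{P_2}{1+a^2q}\Big),\quad R_1+R_2\le\min\{S_M,S(q)\},\tag{7}
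$$
$$
R_1+2R_2\le S(q)+C\Big(\frac{b^2P_2}{1+q}\Big),\tag{8}
$$
$$
R_1+R_2\le L(q)+C\Big(\frac{b^2P_2}{1+q}\Big),\qquad 2R_1+R_2\le S_M+L(q).\tag{9}
$$
Put $R_0=C(P_2/(1+a^2P_1))$, so that $S(q)=L(q)+R_0$.

Suppose that (5) holds with $q\le\bar q$. Then (7) and (8) hold. If $R_2\ge R_0$, then $R_1\le L(q)$, which gives (9). If $R_2<R_0$, use private power $P_1$ instead. For that choice, (7)–(9) follow from $R_1\le C(P_1)$, $R_2\le R_0$ and $R_1+R_2\le S_M$. ∎

For the converse, recall the argument of [1]. After decoding $X_1$, receiver 1 knows $X_2+Z_1/b$. Since $b\ge1$, it can simulate $Y_2$ and decode the second message as well. Thus every achievable pair satisfies
$$
R_1\le C(P_1),\qquad R_1+R_2\le S_M.\tag{10}
$$

**Theorem 2.** *Suppose that (1) holds and that*
$$
b^2P_2\ge\gamma(1+\bar q),\qquad (b^2P_2+1+\bar q)^2\ge\gamma'\,b^2P_2\,(a^{-2}+\bar q).\tag{11}
$$
*Then $\mathcal C=\mathcal R_{HK}=\mathcal R^*$. The same conclusion holds if (1) fails and $P_2\ge\gamma(1+a^2P_1)$.*

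A simple sufficient condition for (11) is $b^2P_2\ge\gamma'(a^{-2}+\bar q)$.

*Proof.* By Lemma 2, it suffices to show that $\mathcal C\subseteq\mathcal R^*$. Take a sequence of codes achieving $(R_1,R_2)$, with transmitted codewords $X_1,X_2\in\mathbb R^n$. Use Section II with $A=X_1$, $s_0=1$ and $s_1=a^{-2}$. The outputs $Y_1$ and $Y_2/a$ are then represented by $W_{s_0}+bX_2$ and $W_{s_1}+X_2/a$.

Both receivers can decode the second message. So Fano's inequality gives, with $\epsilon_n\to0$,
$$
\begin{aligned}
n(R_1-\epsilon_n)&\le h(W_{s_0})-\tfrac n2\log 2\pi e,\\
n(R_2-\epsilon_n)&\le\min\{I(X_2;Y_1),\,I(X_2;Y_2)\}.
\end{aligned}\tag{12}
$$
Since $1/(P_1+s)\le j(s)\le1/s$, there is a $q_n\in[0,P_1]$ with
$$
h(W_{s_1})-h(W_{s_0})=\frac n2\log\frac{q_n+a^{-2}}{q_n+1}.
$$
Add the two lines of (12), using $I(X_2;Y_2)=h(Y_2/a)-h(W_{s_1})$ and the Gaussian upper bound on $h(Y_2/a)$. This gives $R_1+R_2\le S(q_n)+2\epsilon_n$.

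Let $q=\min\{q_n,\bar q\}$. If $q_n>\bar q$, then (1) holds and $S(q)=S_M$. By (10), we have in every case
$$
R_1+R_2\le S(q)+2\epsilon_n .
$$
Also, (2) holds for this $q$, because its right side decreases in $q$. It remains to show that $R_2\le\rho(q)+\epsilon_n$.

If (1) fails, then $P_2\ge\gamma(1+a^2q)$ by hypothesis. If (1) holds and $q\le q^*$, the same is true, since
$$
\frac{P_2}{1+a^2q}\ge\frac{P_2}{1+a^2q^*}=\frac{b^2P_2}{1+q^*}\ge\gamma .
$$
In both cases, Theorem 1(a) with $X=X_2/a$ gives $I(X_2;Y_2)\le n\rho(q)$.

If (1) holds and $q>q^*$, take $X=bX_2$ and $P=b^2P_2$. Clearly $P\ge\gamma(1+q)$. On $[0,\bar q]$, the function $(P+1+q)^2-\gamma'P(a^{-2}+q)$ has derivative at most $(2+2/\gamma-\gamma')P<0$, so it is nonnegative by (11). Theorem 1(b) gives $I(X_2;Y_1)\le n\rho(q)$.

Passing to a subsequence along which $q$ converges proves (5). ∎

For example, $a=0.8$, $b=1.1$ and $P_1=P_2=15$ satisfy (1) and (11), with $q^*\approx0.93$ and $\bar q\approx2.28$.

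**Corollary 1.** *Under (1) and (11), $\mathcal C$ is strictly smaller than the intersection of the capacity regions of the two one-sided channels.*

*Proof.* Take $R_2=C(P_2/(1+a^2\bar q))$ and $R_1=S(\bar q)-R_2$. With link $b$ removed, superposition coding with private power $\bar q$ achieves this pair. With link $a$ removed, the capacity region is given by (10) and $R_2\le C(P_2)$ [1], [2], so it also contains the pair. However, a point of $\mathcal R^*$ with sum rate $S_M$ must use $q=\bar q$, and $\rho(\bar q)<R_2$. ∎

The power condition is asymptotically sharp.

**Corollary 2.** *Fix $0<a<1\le b$ with $ab<1$, and let $P_1\to\infty$ with*
$$
\frac{b^2(1-a^2b^2)P_2^2}{(1-a^2)P_1}\to c\in(0,\infty].
$$
*If $c>\gamma$, then eventually $\mathcal C=\mathcal R_{HK}=\mathcal R^*$. This includes every fixed ratio $P_2/P_1$. If $c<\gamma$, then eventually $\mathcal R^*\subsetneq\mathcal R_{HK}$.*

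*Proof.* Condition (1) holds for large $P_1$. By (6), both $b^2P_2/(1+\bar q)$ and $b^2P_2/(a^{-2}+\bar q)$ tend to $c$. The function $(1+z)^2/z$ increases for $z>1$, so (11) eventually holds when $c>\gamma$.

For $c<\gamma$, put $\lambda=\sqrt{c/\gamma}$. In a fraction $1-\lambda$ of the band, let user 1 transmit alone with power $P_1+b^2P_2$. In the rest, use the powers
$$
\big(P_1+b^2P_2-b^2P_2/\lambda,\;P_2/\lambda\big),
$$
which are eventually positive. The average powers are $(P_1,P_2)$, and both subbands have the same $S_M$.

By Lemma 2, the shared subband supports sum rate $S_M$ with the rate of user 2 tending to $C(c/\lambda^2)=C(\gamma)$. So $\mathcal R_{HK}$ contains pairs with sum $S_M$ and $R_2\to\lambda C(\gamma)$. This limit exceeds $C(c)$, because $C(z)/\sqrt z$ is strictly increasing on $(0,\gamma]$. In $\mathcal R^*$, sum rate $S_M$ forces $R_2\le\rho(\bar q)\to C(c)$. ∎

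We now return to the noiseberg region, which is parametrized in [6] as follows. For $0\le\lambda<1$, $H\ge0$ and $t=a^{-2}-1$, put
$$
p=\frac{P_2}{1-\lambda},\qquad c=(H-t)_+,\qquad q=P_1-\frac{\lambda p}{a^2}-\lambda\min\{H,t\}-c,
$$
and require $q\ge0$. A fraction $1-\lambda$ of the band is shared, with powers $(q+c,p)$ and rates
$$
\Big(C(q)+C\Big(\frac{a^2c}{1+a^2q+p}\Big),\;\;C\Big(\frac p{1+a^2q}\Big)\Big).\tag{13}
$$
User 1 spends its remaining power alone in the rest of the band. The resulting region $\mathcal R_N$ is the region $\mathcal R_{HK}$ of the ZGIC [6, Theorem 1], [7].

**Theorem 3.** *For $0<a<1\le b$ and all powers, the following are equivalent:*

1. *$b^2\ge(1+P_1)/(1+a^2P_1)$;*
2. *$\mathcal R_{HK}=\mathcal R_N$;*
3. *$\mathcal R_N$ is achievable.*

*Proof.* Assume statement 1. Since $q\le P_1$, we have $1+q\le b^2(1+a^2q)$. Hence
$$
\frac{(1+q)(1+a^2q+a^2c+p)}{1+a^2q}\le1+q+c+b^2p .
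$$
For the channel with powers $(q+c,p)$, this says that $S(q)\le S_M$, and the pair (13) satisfies (5). Lemma 2 therefore gives $\mathcal R_N\subseteq\mathcal R_{HK}$. As in [6], the reverse inclusion holds because removing link $b$ can only enlarge $\mathcal R_{HK}$. This proves statement 2, which implies statement 3.

Finally, $\lambda=H=0$ gives the pair $\big(C(P_1),C(P_2/(1+a^2P_1))\big)$. If it is achievable, then (10) gives statement 1. ∎

## IV. Conclusion

For MGICs satisfying (1) and (11), a single band with Gaussian rate splitting achieves the entire capacity region. The rate of user 2 is limited by receiver 2 for private powers below $q^*$, and by receiver 1 above $q^*$. When (1) fails, $\mathcal R_{HK}$ is the noiseberg region, and it is the capacity region if $P_2\ge\gamma(1+a^2P_1)$. The capacity region for smaller $P_2$, where power control can help, is not settled here.

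## Appendix

We prove Lemma 1. The law of $W_s$ is projected onto Gaussians multiplied by log-convex functions. As with log-concave projections [16], optimality yields a convex ordering. The associated martingale stays in the faces of a convex function, a kind of decomposition studied in [17], [18].

### A. Scores along the faces of a convex function

**Lemma 3.** *Let $W,V$ have positive, locally Lipschitz densities, finite second moments and finite Fisher information, with $E[V\mid W]=W$. Let $g:\mathbb R^n\to\mathbb R$ be convex, and suppose that $U:=\nabla g(W)=\nabla g(V)$ almost surely. Then $\mu=E[W\mid U]$ satisfies*
$$
0\le E[\xi_W\cdot\mu]\le E[\xi_V\cdot\mu].\tag{14}
$$

*Proof.* Finite Fisher information makes $\nabla p_W$ and $\nabla p_V$ integrable. Let $g^*$ be the convex conjugate of $g$.

*Step 1: one direction.* Fix a unit vector $e$ and write $v=x+te$ with $x\perp e$. The limiting slopes of $g(x+te)$ as $t\to\pm\infty$ do not depend on $x$. Let $I$ be the open interval between them, and for $c\in I$ put
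$$
\tilde g(x,c)=\min_t\,[g(x+te)-ct].
$$
This function is convex in $x$. For almost every $(x,c)$, the minimizing point $v(x,c)$ on the line is unique and $\nabla_x\tilde g$ exists. Then $y(x,c)=\nabla_x\tilde g(x,c)+ce$ is the only subgradient of $g$ at $v(x,c)$ whose $e$-component is $c$. For continuous $p,\beta\ge0$, define
$$
\Xi_e(p,\beta)=\int_I\int_{e^\perp}p(v(x,c))\,\beta(y(x,c))\,dx\,dc .
$$
We claim that
$$
\Xi_e(p_W,\beta)\le\Xi_e(p_V,\beta).\tag{15}
$$

Fix a $c$ for which the preceding properties hold for almost every $x$. Let $F$ be a compact subset of $\{y:y\cdot e=c\}$ on which $g^*$ is not identically infinite. Other compact sets contain no $y(x,c)$. Put
$$
g_F(v)=\max_{y\in F}\,[y\cdot v-g^*(y)],\qquad u=g-g_F\ge0 .
$$
Along the line through $x$, the function $u$ is convex, has derivative $\partial_eg-c$, and tends to infinity in both directions. Its minimum is at $v(x,c)$, and this minimum is zero exactly when $y(x,c)\in F$.

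For each $y$ with $g^*(y)<\infty$, the function
$$
\phi_\epsilon(y,v)=\frac{(y\cdot e-c)_+}{\epsilon}\exp\frac{g_F(v)-y\cdot v+g^*(y)}{\epsilon}
$$
is convex in $v$. Conditional Jensen gives $E\phi_\epsilon(U,W)\le E\phi_\epsilon(U,V)$. At $y=\nabla g(v)$, the function equals $(\partial_eu)_+\,\epsilon^{-1}\exp(-u/\epsilon)$. On each line, this is a measure of mass $\exp(-\min u/\epsilon)\le1$. As $\epsilon\downarrow0$, it tends to a unit mass at $v(x,c)$ if $y(x,c)\in F$, and to zero otherwise.

For either density $p$, we have $\sup_tp(x+te)\le\int|\partial_ep|\,dt$ for almost every $x$, and this bound is integrable in $x$. Dominated convergence gives
$$
\int p_W(v(x,c))\,1_F(y(x,c))\,dx\le\int p_V(v(x,c))\,1_F(y(x,c))\,dx .
$$
Both sides are finite measures in $F$, so the inequality extends to Borel sets. Integrating $\beta$ against these measures, and then integrating over $c$, proves (15).

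*Step 2: integration by parts.* Call $\alpha:\mathbb R^n\to\mathbb R^n$ *admissible* if it is bounded and $C^1$, and its Jacobian is a finite sum $\sum_i\beta_i(y)e_ie_i^{\mathsf T}$ with fixed unit vectors $e_i$ and continuous $\beta_i\ge0$. Let $g_k$ be mollifications converging to $g$. For compactly supported Lipschitz $p\ge0$,
$$
-\int\nabla p\cdot\alpha(\nabla g_k)=\sum_i\int p\,\beta_i(\nabla g_k)\,\partial_{e_i}^2g_k .
$$
In the $i$th integral, substitute $c=\partial_{e_i}g_k$ along each line. For almost every $(x,c)$, the minimizers for $g_k$ converge to $v(x,c)$. The gradients at these points converge to $y(x,c)$, by the uniqueness in Step 1. The integrands are uniformly bounded and vanish outside a fixed bounded set. Hence
$$
-\int\nabla p\cdot\alpha(\nabla g)=\sum_i\Xi_{e_i}(p,\beta_i).
$$
Cutoffs increasing to $1$, with gradients tending uniformly to $0$, extend this identity to $p_W$ and $p_V$. By (15), inequality (14) holds with $\alpha(U)$ in place of $\mu$.

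*Step 3: approximation of $\mu$.* Write $\mu=m(U)$. Given $U=y$, we have $\partial g(W)=\{y\}$ and $g(W)=y\cdot W-g^*(y)$ almost surely. The inequalities of Jensen and Fenchel then give $g(m(y))=E[g(W)\mid U=y]$. For any $y'\in\partial g(m(y))$, the nonnegative variable
$$
g(W)-g(m(y))-y'\cdot(W-m(y))
$$
has conditional mean zero. So it vanishes, and $y'\in\partial g(W)$. Thus $\partial g(m(y))=\{y\}$ for almost every value $y$ of $U$.

For large $R$, Lusin's theorem gives a compact set $K$ of such values on which $m$ is continuous and $|m|\le R$, with
$$
\Pr(U\notin K)\le\Pr(|\mu|>R)+R^{-3}.
$$
Consider the $R$-Lipschitz convex function
$$
\psi(y)=\max_{y'\in K}\,[m(y')\cdot y-g(m(y'))].
$$
For $y\in K$, the maximum equals $g^*(y)$ and is attained only at $y'=y$. Therefore $\psi$ is differentiable at $y$, with $\nabla\psi(y)=m(y)$.

Approximate $\psi$ by maxima over finite subsets of $K$, and mollify them. The Hessian of a finite maximum of affine functions is a finite sum of terms $ee^{\mathsf T}$ times a positive surface measure. So the resulting gradients $\alpha_k$ are admissible. They are bounded by $R$ and converge to $m$ on $K$. It follows that
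$$
\limsup_kE|\alpha_k(U)-\mu|^2\le E\big[(R+|\mu|)^2\,1\{U\notin K\}\big].
$$
The right side tends to $0$ as $R\to\infty$, and (14) follows. ∎

### B. A projection

From now on, $W=W_s$. We use the following compactness fact. Suppose that convex functions $g_k$ have a common quadratic upper bound and that $Eg_k(W)$ is bounded below. Since $p_W$ is positive and continuous, the $g_k$ are bounded in $L^1_{\rm loc}$. So a subsequence converges locally uniformly to a finite convex $g$, and Fatou's lemma gives $Eg(W)\ge\limsup Eg_k(W)$ along it.

**Lemma 4.** *Let $\kappa>0$ and $\Theta(v)=\frac\kappa2|v|^2+\varphi(v)$, where $\varphi$ is convex with at most quadratic growth. Among convex $g$ with $\int\exp(g-\Theta)\le1$, there is a maximizer of $Eg(W)$. It has at most quadratic growth, and $\exp(g-\Theta)$ is the density of a vector $V$ that can be coupled with $W$ so that*
$$
E[V\mid W]=W,\qquad Eg(V)=Eg(W).
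$$
*Moreover, $\zeta=W-E[W\mid\nabla g(W)]$ satisfies*
$$
\kappa\big(E|V-W|^2+E|\zeta|^2\big)\le E[\xi_W\cdot\zeta]\le n.\tag{16}
$$

*Proof.* For a feasible $g$ and any ball $B$ centered at $v$, two applications of Jensen's inequality give
$$
g(v)\le\frac1{|B|}\int_Bg\le\frac1{|B|}\int_B\Theta-\log|B|.\tag{17}
$$
This is a common quadratic upper bound. The compactness fact and Fatou's lemma give a maximizer $g$. It has $\int\exp(g-\Theta)=1$, since otherwise a constant could be added. By convexity, $\nabla g$ and $\nabla\Theta$ grow at most linearly.

Let $\chi$ be convex and Lipschitz. Comparing $g$ with $(1-\epsilon)g+\epsilon\chi$, after normalization, gives
$$
E(\chi-g)(W)\le\frac1\epsilon\log Ee^{\epsilon(\chi-g)(V)}\le E\,\frac{e^{\epsilon(\chi-g)(V)}-1}{\epsilon}.
$$
The last integrand is integrable at $\epsilon=1$ and decreases to $(\chi-g)(V)$ as $\epsilon\downarrow0$. So the limit is integrable, and $E(\chi-g)(W)\le E(\chi-g)(V)$.

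Taking $\chi=0$ gives $Eg(V)\le Eg(W)$. Then $E|V|^2<\infty$, since Jensen's inequality gives
$$
E\big[\tfrac\kappa4|V|^2-g(V)\big]\le\log\int\exp\big(\tfrac\kappa4|v|^2-\Theta\big)<\infty .
$$
Taking large multiples of $\chi$ gives $E\chi(W)\le E\chi(V)$. By Strassen's theorem [19], this convex ordering yields a coupling with $E[V\mid W]=W$.

The nonnegative variable $g(V)-g(W)-\nabla g(W)\cdot(V-W)$ now has mean at most zero, so it vanishes. Hence $Eg(V)=Eg(W)$ and $\nabla g(V)=\nabla g(W)=U$ almost surely. The score $\xi_V=\nabla\Theta(V)-U$ is square integrable, so Lemma 3 applies.

Integration by parts gives $E[\xi_W\cdot W]=E[\xi_V\cdot V]=n$. Using (14) and $E[V\mid U]=\mu$, we obtain
$$
n\ge E[\xi_W\cdot\zeta]\ge E[\xi_V\cdot(V-\mu)]=E[\nabla\Theta(V)\cdot(V-\mu)].
$$
Strong convexity of $\Theta$, followed by conditional Jensen, bounds the last term below by
$$
E[\Theta(V)-\Theta(\mu)]+\tfrac\kappa2E|V-\mu|^2\ge\kappa E|V-\mu|^2 .
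$$
Finally, $E|V-\mu|^2=E|V-W|^2+E|\zeta|^2$. ∎

### C. Proof of Lemma 1

We may assume that $EX=0$. Put $\kappa=1/(P+r)$ and fix $\delta>0$. Let $\kappa_i=\kappa+i\delta$ for $0\le i\le\ell$, where $\ell$ is chosen so that $\kappa_\ell\ge1/s$. Apply Lemma 4 successively with
$$
\Theta_0=\tfrac{\kappa_0}2|v|^2,\qquad \Theta_i=\tfrac{\kappa_i}2|v|^2+N_i\,g_{i-1},
$$
where the constants $N_i>0$ are chosen below. This gives $g_i$, $V_i$, $U_i=\nabla g_i(W)$, $\mu_i=E[W\mid U_i]$ and $\zeta_i=W-\mu_i$. Define
$$
D_i=D(p_W\|p_{V_i}),\quad Q_i=E|V_i-W|^2,\quad M_i=E|\zeta_i|^2,\quad\Gamma_i=E[\xi_W\cdot\zeta_i].
$$

*Step 1: telescoping.* Entropy is at most cross entropy, and $g_0$ is convex. Hence
$$
h(W+X)\le E(\Theta_0-g_0)(W+X)\le h(W)+D_0+\tfrac12n\kappa P.\tag{18}
$$
Similarly, use $Eg_i(V_i)=Eg_i(W)$, together with Jensen's inequality for $g_{i-1}$ (when $i\ge1$) and for $g_{i+1}$. This gives
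$$
h(W)+D_i+\tfrac{\kappa_i}2Q_i\le h(V_i)\le E(\Theta_{i+1}-g_{i+1})(V_i)\le h(W)+D_{i+1}+\tfrac{\kappa_{i+1}}2Q_i .
$$
The function $|v|^2/(2s)+\log p_W(v)$ is convex. So $\Theta_\ell+\log p_W$ is feasible in the last problem, and $D_\ell=0$. Summing over $i$ and using (16), we get
$$
D_0\le\frac\delta2\sum_{i<\ell}\Big(\frac{\Gamma_i}{\kappa_i}-M_i\Big),\qquad\Gamma_i\le n.\tag{19}
$$

*Step 2: choice of the $N_i$.* Fix $g_{i-1}$ and let $N_i\to\infty$. The feasible function $N_ig_{i-1}-\frac n2\log(2\pi/\kappa_i)$ shows that
$$
\liminf Eg_i(W)/N_i\ge Eg_{i-1}(W).
$$
By (17), the functions $g_i/N_i$ have a common quadratic upper bound. Taking small balls in (17) shows that each of their limits is at most $g_{i-1}$. The compactness fact therefore forces $g_i/N_i\to g_{i-1}$ locally uniformly. Along integer $N_i$, it follows that $U_i/N_i\to U_{i-1}$ almost surely.

Let $\mathcal H_i$ be the space of square-integrable vector functions of $U_i$. Bounded continuous functions of $U_{i-1}$ are dense in $\mathcal H_{i-1}$. So, for every fixed square-integrable $Y$,
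$$
\limsup_{N_i\to\infty}\operatorname{dist}(Y,\mathcal H_i)\le\operatorname{dist}(Y,\mathcal H_{i-1}).
$$
Given $\eta>0$, we can thus choose $N_1,\dots,N_\ell$ in turn so that $\operatorname{dist}(\mu_k,\mathcal H_i)<\eta$ for all $k\le i$. Since $\zeta_i\perp\mathcal H_i$, this gives
$$
\big|E[\zeta_k\cdot\zeta_i]-M_i\big|\le\eta\sqrt{M_i}\qquad(k\le i).
$$

We have $M_i\le E|W|^2$ and $\Gamma_i^2\le J(W)M_i$. Let $\eta\to0$ along a sequence on which all the $M_i$ and $\Gamma_i$ converge, and keep the same symbols for their limits. Inequality (19) persists, because $D_0$ does not depend on $\eta$. From $E|\zeta_k-\zeta_i|^2\ge0$, the limits satisfy $M_k\ge M_i$ for $k\le i$. From $E|\xi_W-\sum_ic_i\zeta_i|^2\ge0$, they satisfy
$$
J(W)\ge2\sum_ic_i\Gamma_i-\sum_{i,k}c_ic_k\min\{M_i,M_k\}\tag{20}
$$
for all real $c_i$.

*Step 3: a concave majorant.* Let $G$ be the least concave nondecreasing function on $[0,\infty)$ with $G(0)=0$ and $G(M_i)\ge\Gamma_i$ for all $i$. It exists because $M_i=0$ implies $\Gamma_i=0$. It is piecewise linear and at most $n$, and each of its break points is one of the points $(M_i,\Gamma_i)$.

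Its slope is therefore $\Lambda(m)=\sum_ic_i1\{m<M_i\}$, where $c_i\ge0$, and $G(M_i)=\Gamma_i$ whenever $c_i>0$. With these $c_i$, both sums in (20) equal $\int\Lambda^2\,dm$. Hence
$$
\int\Lambda\,dm\le n,\qquad\int\Lambda^2\,dm\le J(W),\qquad\frac{\Gamma_i}{\kappa_i}-M_i\le\int\Big(\frac\Lambda{\kappa_i}-1\Big)_+dm .
$$

Define $\Phi(z)=\frac12(\log z-1+1/z)$ for $z\ge1$, and $\Phi(z)=0$ for $0\le z\le1$. Then
$$
\frac12\int_\kappa^\infty\Big(\frac\Lambda t-1\Big)_+dt=\Lambda\,\Phi(\Lambda/\kappa).
$$
The integrand is nonincreasing in $t$. Comparing the sum in (19) with this integral gives
$$
D_0\le\frac{n\delta}{2\kappa}+\int\Lambda\,\Phi(\Lambda/\kappa)\,dm.\tag{21}
$$

*Step 4: a tangent line.* Put $x=P/(P+r)$ and $z_0=1+P/r>2$. Then $\Phi'(z_0)=x/(2z_0)$. The derivative $\Phi'$ vanishes on $[0,1]$, increases on $[1,2]$ and decreases afterwards. So $\Phi(z)-xz/(2z_0)$ is largest either at $0$ or at $z_0$. Its values there are $0$ and $C(P/r)-x$, and the latter is nonnegative because $P/r\ge\gamma$. Since $\kappa z_0=1/r$,
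$$
\Phi(\Lambda/\kappa)\le\tfrac12xr\Lambda+C(P/r)-x .
$$
Insert this in (21) and let $\delta\to0$ to obtain
$$
D_0\le\tfrac12xrJ(W)+n\big(C(P/r)-x\big).
$$
Since $\kappa P=x$, inequality (18) now gives Lemma 1. ∎
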